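\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}

\title{Atomic distributions with the same halfspace depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies whether a distribution with countably many atoms can be identified from its halfspace (Tukey) depth.
This is known to be possible when the number of atoms is finite.
We show it is impossible in general: in every dimension $d\geq 2$, there is a continuum of atomic distributions with compact countable support, exponentially decaying weights, and the same depth at every point.
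In the other direction, an atomic distribution is determined by its depth whenever the mass outside its $n$ heaviest atoms is $o((d+2)^{-n})$, regardless of where the atoms lie.
Thus, uniqueness is lost at exponential decay of the weights.
It also follows that, in fixed dimension, the condition number of recovering $n$ atoms from their depth is $e^{\Theta(n)}$.
\end{abstract}
\maketitle

\section{Introduction}
We study the representation of a probability distribution by its halfspace depth \cite{tukey,donoho}.
For a finite Borel measure $\mu$ on $\R^d$, this is the function
\begin{equation}
    D_\mu(z)=\inf\{\mu(H)\;|\; H\text{ is a closed halfspace containing }z\}.
    \label{depth}
\end{equation}
Equivalently, $D_\mu(z)$ is the infimum of the mass accepted by a linear classifier which accepts $z$.
The depth is a basic tool in robust and in differentially private learning \cite{chen,brown}.
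It is also used in place of the distribution itself, as a feature for classification \cite{li} and to define distances between distributions \cite{staerman}.
As with kernel mean embeddings, these uses require knowing which distributions the representation can tell apart.

Struyf and Rousseeuw in \cite{struyf} proved that an empirical distribution can be recovered from its depth.
Koshevoy \cite{koshevoy} and Hassairi and Regaieg \cite{hassairi} treated finitely many atoms with arbitrary weights, and Laketa and Nagy in \cite{laketaAtomic} gave a simple reconstruction procedure for this case.
It was long conjectured that every distribution is determined by its depth; see \cite[Section 8]{nsw}.
Nagy in \cite{nagy} disproved this with a family of heavy-tailed, atomless distributions.

Between these results lie the atomic distributions
\[
    \mu=\sum_{k=1}^{\infty} m_k\delta_{z_k}.
\]
There is good reason to expect uniqueness for them, since every atom produces a jump of the depth and is an extreme point of one of its upper level sets \cite{laketaPartial}.
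Cuesta-Albertos and Nieto-Reyes in \cite{cuesta} state a characterization theorem for discrete distributions.
However, the later account of Laketa and Nagy in \cite{laketaPartial} lists atomic measures among the classes known to be determined only when there are finitely many atoms.
The same paper gives two measures with equal depths and different atoms, but those measures are not purely atomic.
This leaves the following problem.

\begin{question}
    Is every atomic probability measure on $\R^d$ determined by its halfspace depth?
\end{question}

\noindent We show the answer is no, and that it becomes yes when the weights decay quickly enough.
Let $\tau_n(\mu)$ denote the mass of $\mu$ outside its $n$ heaviest atoms.

\begin{maintheorem}
    \label{nonUniqueness}
    For every $d\geq 2$, there are pairwise distinct probability measures $\mu_t$, $t\in[-1,1]$, on $\R^d$ such that
    \begin{enumerate}
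        \item the support of each $\mu_t$ is compact, countable, and not contained in a hyperplane
        \item $\tau_n(\mu_t)=O(2^{-n/10})$
        \item $D_{\mu_t}(z)=D_{\mu_0}(z)$ for all $z\in\R^d$ and all $t$.
    \end{enumerate}
\end{maintheorem}

\begin{maintheorem}
    \label{stability}
    For all Borel probability measures $\mu,\nu$ on $\R^d$ and all $n\geq 1$,
    \[
        \TV(\mu,\nu)\leq (d+2)^n\big(\tau_n(\mu)+2\|D_\mu-D_\nu\|_\infty\big).
    \]
    In particular, if $\liminf_{n\to\infty}(d+2)^n\tau_n(\mu)=0$, then no other probability measure has the same depth as $\mu$.
\end{maintheorem}

By Theorem \ref{nonUniqueness}, no characterization theorem for \eqref{depth} can cover all distributions with countable support, and no moment condition repairs this.
The theorem does not concern the random Tukey depth, which is also studied in \cite{cuesta}.
Theorem \ref{stability} contains the uniqueness results for finitely many atoms, makes them quantitative, and allows the atoms to be dense.

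\subsection{Notation}
The point mass at $z$ is denoted $\delta_z$.
A measure is atomic if it is concentrated on a countable set.
For a probability measure $\mu$, formally $\tau_n(\mu)=\inf\{\mu(\R^d\setminus E)\;|\;|E|\leq n\}$.\\
The total variation distance is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, where $A$ ranges over Borel sets.
The norm $\|\cdot\|_\infty$ is the supremum over all points of $\R^d$.\\
For $\sigma,b\in\R$, let
\[
    G(\sigma,b)=\{(x,y)\in\R^2\;|\;y\leq \sigma x+b(1+x)\},
\]
and let $G^\circ(\sigma,b)$ be its interior.
Every closed halfplane lying below a non-vertical line has this form.
The boundary of $G(\sigma,b)$ has slope $\sigma+b$, height $-\sigma$ at $x=-1$, and height $\sigma+2b$ at $x=1$.

\section{Preliminaries}
We first define the planar configuration on which Theorem \ref{nonUniqueness} rests.

\begin{definition}
    \label{cuts}
    Let $N$ be a positive integer.
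    For each $j\geq 1$, let $L_j$ be a line $Y=s_jX+b_j$, where $s_j$ is an integer, $|s_j|<N$, and $b_j>0$.
    Let $p_j=(X_j,Y_j)$ be distinct points with $Y_j\geq N|X_j|$, and let $w_j\in\R$.
    Put
    \[
        I_j=\{k\;|\;w_k\neq 0,\ Y_k<s_jX_k+b_j\}\quad\text{and}\quad \omega_j=\sum_{k\in I_j}|w_k|.
    \]
    These data form a \textbf{balanced sequence of cuts} if the following hold.
    \begin{enumerate}
        \item[(C1)] $p_j\to 0$ and $b_j\to 0$. Each slope which occurs does so infinitely often, and $b_j$ is strictly decreasing along the indices with that slope.
        \item[(C2)] $I_1=\{k\;|\;w_k\neq 0\}\neq\emptyset$, $\sum_j\omega_j<\infty$, and $\sum_{k\in I_j}w_k=0$ for every $j$.
        \item[(C3)] $Y_k-\sigma X_k\leq Y_j-\sigma X_j$ for every $j$, every $k\in I_j$, and every $\sigma\in[s_j,s_j+1]$.
        \item[(C4)] Each $p_j$ lies on two lines, one of slope less than $s_j$ and one of slope greater than $s_j$, each of which is $Y=NX$, $Y=-NX$, or some $L_k$ with $k>j$. These lines are the \textbf{parents} of $p_j$.
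    \end{enumerate}
\end{definition}

The weights $w_j$ will be a perturbation which the depth cannot detect.
We will add a background measure which makes the relevant halfplanes nearly parallel to the lines $L_j$, and lighter for larger $j$.
Consider such a halfplane below $L_j$.
If it contains $p_j$, then by (C2) and (C3) the perturbation does not change its mass.
If it misses $p_j$, then by (C4) it is covered by the two lighter halfplanes below the parents, so it does not affect the infimum in \eqref{depth}.

The following lemma reduces Theorem \ref{nonUniqueness} to the plane.

\begin{lemma}
    \label{raiseDimension}
    Let $\mu$ be a compactly supported finite measure on $\R^d=\R^d\times\{0\}\subseteq\R^{d+1}$, and let $e=(0,\ldots,0,1)$.
    Then, the depth of $\mu+\delta_e$ on $\R^{d+1}$ is determined by the depth of $\mu$ on $\R^d$.
\end{lemma}
\begin{proof}
    The depth at $e$ is $1$.
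    Consider $z=(1-\lambda)y+\lambda e$ with $y\in\R^d$ and $0\leq\lambda<1$.
    If $\lambda=0$, the depth at $z$ is $D_\mu(y)$, because each closed halfspace of $\R^d$ is the trace of a closed halfspace missing $e$.

    If $\lambda>0$, a halfspace containing $z$ contains $e$ or $y$, so the depth at $z$ is at least $\min\{1,D_\mu(y)\}$.
    The halfspace on which the last coordinate is at least $\lambda$ has mass $1$.
    Further, a non-constant affine function $f$ on $\R^d$ with $f(y)>0$ has an affine extension with $f(e)<0<f(z)$.
    By continuity of $\mu$ from above, the infimum of $\mu(\{f\geq 0\})$ over such $f$ is $D_\mu(y)$.
    Thus, the depth at $z$ equals $\min\{1,D_\mu(y)\}$.

    All remaining points are outside the compact convex hull of the support and have depth $0$.
\end{proof}

Theorem \ref{stability} needs two standard facts.
The first is the centerpoint theorem.

\begin{lemma}[Rado, \cite{rado}]
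    \label{centerpoint}
    For every finite Borel measure $\lambda$ on $\R^d$, there is a point $z$ such that $\lambda(H)\geq\lambda(\R^d)/(d+1)$ for all closed halfspaces $H$ containing $z$.
\end{lemma}

\begin{lemma}
    \label{genericHalfspace}
    Let $\mu,\nu$ be finite Borel measures on $\R^d$, $p\in\R^d$, and $\eta>0$.
    Then, there is a closed halfspace $H$ such that $p\in\partial H$, $\mu(H)<D_\mu(p)+\eta$, and $\nu(\partial H\setminus\{p\})=0$.
\end{lemma}
\begin{proof}
    For a unit vector $\theta$, let $H_\theta=\{z\;|\;\theta\cdot(z-p)\geq 0\}$.
    By Fatou's lemma applied to the complements, $\theta\mapsto\mu(H_\theta)$ is upper semicontinuous.
    Hence, the set of $\theta$ with $\mu(H_\theta)<D_\mu(p)+\eta$ is open, and it is non-empty by \eqref{depth}.
    Each $z\neq p$ lies on $\partial H_\theta$ only for a null set of $\theta$.
    By Fubini's theorem, $\nu(\partial H_\theta\setminus\{p\})=0$ for almost every $\theta$.
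\end{proof}

\section{Constructing a Balanced Sequence of Cuts}
Each non-zero weight must be cancelled by other weights below its line, and these must be cancelled in turn.
The difficulty is to keep the weights summable.
We use groups of four weights with signs $+,-,+,-$, placed so that some lines of one group cut off exactly the two positive weights of the next group.
The next group can then be half as heavy.

\begin{proposition}
    \label{existence}
    There is a balanced sequence of cuts with $s_{j+10}=s_j$, $w_{j+5}=w_j/2$, and $\omega_{j+5}=\omega_j/2$ for all $j$.
\end{proposition}
\begin{proof}
    We work in the quadrant $u,v\geq 0$ and change coordinates at the end.
    Let $\ell_j(u,v)=a_ju+v$ and $L_j=\{\ell_j=h_j\}$, with the following data for $j\leq 5$.
    \[
        \begin{array}{c|ccrc|l}
            j & a_j  & h_j   & w_j & p_j     & \text{parents}      \\ \hline
            1 & 1    & 850   & 1   & (88,15) & L_2,\ L_5           \\
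            2 & 0.95 & 98.6  & -1  & (102,0) & \{v=0\},\ L_3       \\
            3 & 1.05 & 107.1 & 1   & (96,5)  & L_4,\ L_5           \\
            4 & 0.98 & 99.08 & -1  & (100,0) & \{v=0\},\ L_5       \\
            5 & 1.25 & 125   & 0   & (85,0)  & \{v=0\},\ L_6
        \end{array}
    \]
    Let $S(u,v)=(v/10,u)$, so $S^2$ is dilation by $1/10$.
    For all $j\geq 1$, define
    \[
        p_{j+5}=Sp_j,\qquad w_{j+5}=w_j/2,\qquad a_{j+5}=10/a_j,\qquad h_{j+5}=h_j/a_j.
    \]
    Then, $\ell_{j+5}\circ S=\ell_j/a_j$ and $L_{j+5}=SL_j$.
    In particular, $L_6=\{10u+v=850\}$.
    The points $p_1,\ldots,p_{10}$ are distinct and satisfy $85\leq u+v\leq 103$, so all the $p_j$ are distinct.
    The numbers $a_1,\ldots,a_{10}$ are distinct, $a_{j+10}=a_j$, and $h_{j+10}=h_j/10$.

    The points $p_6=(1.5,88)$, $p_7=(0,102)$, $p_8=(0.5,96)$, $p_9=(0,100)$ have weights $\frac12,-\frac12,\frac12,-\frac12$.
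    The values $\ell_j(p_k)$ are as follows.
    \[
        \begin{array}{c|cccc|cccc}
                   & p_1    & p_2   & p_3   & p_4 & p_6    & p_7 & p_8    & p_9 \\ \hline
            \ell_1 & 103    & 102   & 101   & 100 & 89.5   & 102 & 96.5   & 100 \\
            \ell_2 & 98.6   & 96.9  & 96.2  & 95  & 89.425 & 102 & 96.475 & 100 \\
            \ell_3 & 107.4  & 107.1 & 105.8 & 105 & 89.575 & 102 & 96.525 & 100 \\
            \ell_4 & 101.24 & 99.96 & 99.08 & 98  & 89.47  & 102 & 96.49  & 100 \\
            \ell_5 & 125    & 127.5 & 125   & 125 & 89.875 & 102 & 96.625 & 100
        \end{array}
    \]
    Also, $\ell_5(p_5)=106.25$.
    Let $T=\{k>10\;|\;w_k\neq0\}$.
    The weights indexed by $T$ sum to $0$, and $\ell_j(p_k)\leq 12.75$ for $j\leq 5$ and $k\in T$.
    Therefore, the sets $I_j=\{k\;|\;w_k\neq0,\ \ell_j(p_k)<h_j\}$ are
    \begin{gather*}
        I_1=\{1,2,3,4,6,7,8,9\}\cup T,\qquad I_2=\{2,3,4,6,8\}\cup T,\\
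        I_3=\{3,4,6,7,8,9\}\cup T,\qquad I_4=\{4,6,8\}\cup T,\qquad I_5=\{6,7,8,9\}\cup T.
    \end{gather*}
    In each of the five cases,
    \begin{equation}
        \sum_{k\in I_j}w_k=0\qquad\text{and}\qquad \sup_{k\in I_j\setminus\{j\}}\ell_j(p_k)<\ell_j(p_j).
        \label{rows}
    \end{equation}
    For $j\leq5$ and $k\leq 4$, we have $\ell_j(S^{-1}p_k)\geq 880$ and $\ell_j(S^{-2}p_k)\geq 950$.
    Thus, $\ell_j(S^{-m}p_k)>h_j$ for every $m\geq 1$.
    It follows that $I_{j+5m}=I_j+5m$.
    Hence, \eqref{rows} holds for all $j$, and $\omega_{j+5}=\omega_j/2$.

    Assign the coefficient $a=0$ to the line $\{v=0\}$ and $a=\infty$ to the line $\{u=0\}$.
    For $j\leq 5$, the point $p_j$ lies on both listed parents, and $a_j$ is strictly between their coefficients.
    The map $S$ exchanges the two axes and acts on coefficients by the monotone map $a\mapsto 10/a$.
    Applying $S$ therefore gives such parents for every $j$.

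    Now, let $X=(v-u)/N$ and $Y=u+v$.
    The quadrant becomes $\{Y\geq N|X|\}$, and
    \[
        \frac{2\ell_j}{1+a_j}=Y-s_jX,\qquad\text{where}\qquad s_j=N\,\frac{a_j-1}{a_j+1},\qquad b_j=\frac{2h_j}{1+a_j}.
    \]
    The slope is an increasing function of the coefficient $a$.
    As the $a_j$ take ten rational values, there are arbitrarily large $N$ for which all $s_j$ are integers.
    For such $N$, we have verified (C1), (C2), and (C4).

    By \eqref{rows}, there is $\gamma>0$, independent of $N$, such that
    \[
        (Y_j-s_jX_j)-(Y_k-s_jX_k)\geq\gamma\qquad\text{for all } j\leq 10,\ k\in I_j\setminus\{j\}.
    \]
    Replacing $s_j$ by $\sigma\in[s_j,s_j+1]$ changes the left side by at most $|X_j-X_k|\leq 206/N$.
    Choosing $N\geq 206/\gamma$ gives (C3) for $j\leq10$.
    Dilation by $1/10$ then gives (C3) for all $j$.
\end{proof}

\section{Proofs of Main Theorems}
\begin{theorem}
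    \label{planar}
    Given a balanced sequence of cuts, there are pairwise distinct finite measures $\mu_t$, $t\in[-1,1]$, on $\R^2$ with compact countable supports, the same total mass, and the same depth.
\end{theorem}
\begin{proof}
    The argument has five steps:
    \begin{enumerate}
        \item \textbf{Normalization}
        \item \textbf{Definition of the Measures}
        \item \textbf{Balanced Halfplanes}
        \item \textbf{Elimination of Heavy Halfplanes}
        \item \textbf{Covering by Parents}.
    \end{enumerate}

    \noindent\textbf{Normalization}\\
    Definition \ref{cuts} is invariant under dilating the plane and under scaling the weights.
    Thus, with $r=1/(8N)$, we can assume
    \[
        |X_j|\leq r,\qquad Y_j\leq r,\qquad b_j<\tfrac14\qquad\text{for all }j,\qquad\text{and}\qquad\sum_j\omega_j\leq\tfrac14.
    \]
    Note, $(N+1)r\leq\frac14$.
    Next, increase $b_1$ to $\frac13$.
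    This preserves (C1)--(C4), because $I_1$ is unchanged and $L_1$ is not a parent of any point.

    Let $q_k=p_k/(1-X_k)$.
    These points are distinct, converge to $0$, and lie in the strip $|x|<1$.
    Since the first coordinate $x$ of $q_k$ satisfies $1+x=1/(1-X_k)$,
    \begin{equation}
        q_k\in G(\sigma,b)\iff Y_k\leq\sigma X_k+b,
        \label{projective}
    \end{equation}
    with $q_k$ on the boundary exactly when equality holds.

    \medskip\noindent\textbf{Definition of the Measures}\\
    For $j\geq0$, let $c_j=\sum_{k>j}\omega_k$.
    This sequence is non-increasing, at most $\frac14$, and tends to $0$.
    For each integer $s\in[-N,N]$, define a probability measure $\pi_s$ on $[0,\frac13]$ as follows.
    If $s$ is not the slope of any $L_j$, in particular if $s=\pm N$, let $\pi_s=\frac12\delta_0+\frac12\delta_{1/4}$.
    Otherwise, let $j_1<j_2<\cdots$ be the indices with slope $s$, and let
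    \[
        \pi_s=\sum_{i\geq1}(c_{j_i}-c_{j_{i+1}})\,\delta_{b_{j_{i+1}}}+
        \begin{cases}
            (\frac12-c_{j_1})\,\delta_{b_{j_1}}+\frac12\delta_{1/4} & \text{if } j_1>1, \\
            (1-c_1)\,\delta_{1/3}                                   & \text{if } j_1=1.
        \end{cases}
    \]
    By (C1) and telescoping, these measures have the following properties.
    \begin{enumerate}
        \item[(P1)] $\pi_s([\frac14,\frac13])\geq\frac12$ for every $s$.
        \item[(P2)] $\pi_{s_j}([0,b_j))=c_j$ for every $j$.
        \item[(P3)] If $\beta>0$ and $\pi_s([0,\beta])<\frac12$, there is $j$ such that $s_j=s$, $\beta<b_j$, and $\pi_s([0,\beta])=c_j$.
    \end{enumerate}
    In (P3), the hypothesis forces $s$ to be a slope and $\beta<b_{j_1}$, and $j$ is the largest index of slope $s$ with $\beta<b_j$.

    Call the unit mass at $(-1,-s)$ the \emph{left atom of index $s$}.
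    Call the image of $\pi_s$ under $\beta\mapsto(1,s+2\beta)$ the \emph{right cluster of index $s$}.
    Its points have heights in $[s,s+\frac23]$.
    Let $\rho$ be the sum of all $2N+1$ left atoms and all $2N+1$ right clusters, and define
    \[
        \mu_t=\rho+\sum_{k\geq1}(|w_k|+tw_k)\,\delta_{q_k},\qquad t\in[-1,1].
    \]
    These are positive measures.
    By (C2), they are pairwise distinct and have the same finite total mass.
    Their atoms form a bounded set which can accumulate only at $0$ and at the points $(1,s)$.
    Hence, their supports are compact and countable.

    \medskip\noindent\textbf{Balanced Halfplanes}\\
    Call an open or closed halfplane $H$ \emph{balanced} if $\sum_{k:\,q_k\in H}w_k=0$, so that $\mu_t(H)$ does not depend on $t$.
    Let
    \[
        D^*(z)=\inf\{\mu_0(H)\;|\;H\text{ is balanced and }z\in H\}.
    \]
    An open halfplane containing $z$ includes a closed halfplane containing $z$.
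    Thus, $D_{\mu_t}\leq D^*$ for all $t$.
    Since $\rho\leq\mu_t$, the reverse inequality, and with it the theorem, will follow from
    \begin{equation}
        D^*(z)\leq\rho(H)\quad\text{for every unbalanced closed halfplane $H$ and every }z\in H.
        \label{goal}
    \end{equation}

    Let $s\in[-N,N]$ be an integer and $0\leq b\leq\frac13$.
    The halfplane $G^\circ(s,b)$ contains the $N-s$ left atoms of index greater than $s$, the $N+s$ right clusters of index less than $s$, and part of the right cluster of index $s$.
    Precisely,
    \[
        \rho(G^\circ(s,b))=2N+\pi_s([0,b)).
    \]
    By \eqref{projective}, (C2), and (P2), the following halfplanes are balanced and have the stated masses:
    \begin{equation}
        \mu_0(G^\circ(s_j,b_j))=2N+c_j+\omega_j=2N+c_{j-1},\qquad \mu_0(G^\circ(\pm N,0))=2N.
        \label{masses}
    \end{equation}

    For $s=\pm N$, let $U_s$ be the complement of $G(s,\frac14)$.
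    It contains no $q_k$, because $Y_k+N|X_k|\leq\frac14$.
    The part of $\rho$ in $U_s$ consists of the left atoms of index less than $s$ and the right clusters of index greater than $s$.
    So, $U_s$ is balanced and $\mu_0(U_s)=2N$.
    Since $|s_1|\leq N-1$, a point $(x,y)$ outside $U_N\cup U_{-N}$ satisfies
    \[
        y\leq -N|x|+\tfrac14(1+x)<s_1x+\tfrac13(1+x).
    \]
    Therefore, $U_N$, $U_{-N}$, and $G^\circ(s_1,b_1)$ cover the plane, and $D^*\leq 2N+c_0\leq 2N+\frac14$ everywhere.
    This proves \eqref{goal} whenever $\rho(H)\geq 2N+\frac12$.

    \medskip\noindent\textbf{Elimination of Heavy Halfplanes}\\
    From now on, let $H$ be an unbalanced closed halfplane with
    \begin{equation}
        \rho(H)<2N+\tfrac12.
        \label{light}
    \end{equation}
    As $H$ is unbalanced, it contains some $q_k$.
    If its boundary were vertical, $H$ would contain one of the lines $x=\pm1$, contradicting \eqref{light}.

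    Suppose $H$ lies above its boundary, so $H$ is the complement of some $G^\circ(\sigma,b)$.
    Then, $H$ contains the left atoms of index at most $\sigma$.
    By \eqref{light}, it does not contain all of them, so there is a least integer $s\in[-N,N]$ with $s>\sigma$.
    By \eqref{projective}, $b\leq Y_k-\sigma X_k\leq r(1+|\sigma|)$.
    Since $\sigma\mapsto\sigma+2r(1+|\sigma|)$ is increasing,
    \[
        \sigma+2b\leq s+2r(1+|s|)\leq s+\tfrac12.
    \]
    Thus, $H$ contains the left atoms of index less than $s$, the right clusters of index greater than $s$, and, by (P1), at least half the mass of the right cluster of index $s$.
    This contradicts \eqref{light}.

    Therefore, $H=G(\sigma,b)$ for some $\sigma$ and $b$, and $H$ contains the left atoms of index at least $\sigma$.
    By \eqref{light}, $\sigma>-N$.
    If $\sigma>N$, then $b\geq Y_k-\sigma X_k\geq-(\sigma-N)X_k$, so
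    \[
        \sigma+2b\geq N+(\sigma-N)(1-2X_k)\geq N.
    \]
    In that case $H$ contains $2N$ right clusters and the mass $\frac12$ at $(1,N)$, which again contradicts \eqref{light}.
    It follows that $-N<\sigma\leq N$, and hence $b\geq Y_k-\sigma X_k\geq0$.

    Let $s$ be the integer with $s<\sigma\leq s+1$, and let $\beta=\frac12(\sigma-s)+b>0$.
    The boundary of $H$ has height $s+2\beta$ at $x=1$.
    Counting left atoms and right clusters as before gives $\rho(H)\geq 2N+\pi_s([0,\beta])$.
    By \eqref{light} and (P3), there is $j$ such that
    \begin{equation}
        s_j=s,\qquad \beta<b_j,\qquad\text{and}\qquad \rho(H)\geq 2N+c_j.
        \label{index}
    \end{equation}

    \medskip\noindent\textbf{Covering by Parents}\\
    First, we show $q_j\notin H$.
    If $w_i\neq0$ and $q_i\in H$, then \eqref{projective} and $X_i\leq\frac12$ give
    \[
        Y_i-sX_i\leq(\sigma-s)X_i+b\leq\beta<b_j,
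    \]
    so $i\in I_j$.
    If $q_j$ were in $H$, then (C3) would give $Y_i-\sigma X_i\leq Y_j-\sigma X_j\leq b$ for every $i\in I_j$.
    The points of non-zero weight in $H$ would then be exactly those indexed by $I_j$, and $H$ would be balanced by (C2).
    Hence, $q_j\notin H$.

    Let $Y=s'X+b'$ and $Y=s''X+b''$ be the parents of $p_j$, where $s'\leq s-1$, $s''\geq s+1$, and $0\leq b',b''<\frac14$.
    By \eqref{projective}, the boundaries of $G(s',b')$ and $G(s'',b'')$ pass through $q_j$.
    The slope of the boundary of $H$ lies between their slopes, since
    \[
        s'+b'<s<\sigma+b\leq s+2\beta<s+1\leq s''+b''.
    \]
    Consequently, each point of the line through $q_j$ with slope $\sigma+b$ is on or below one of those two boundaries.
    As $q_j\notin H$, all of $H$ is strictly below that line.
    Therefore,
    \[
        H\subseteq G^\circ(s',b')\cup G^\circ(s'',b'').
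    \]
    By (C4) and \eqref{masses}, each halfplane on the right is balanced and has mass $2N$ or $2N+c_{i-1}$ for some $i>j$.
    In both cases, the mass is at most $2N+c_j$.
    By \eqref{index}, $D^*(z)\leq\rho(H)$ for all $z\in H$, which is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonUniqueness}]
    Apply the construction in Theorem \ref{planar} to the sequence from Proposition \ref{existence}.
    The supports are not contained in a line.
    Apart from finitely many atoms, each index $k$ contributes at most two, with masses $|w_k|+tw_k$ and $c_{k-10}-c_k$.
    Both are $O(2^{-k/5})$, so the mass outside the $n$ heaviest atoms is $O(2^{-n/10})$.
    Apply Lemma \ref{raiseDimension} $d-2$ times, and divide by the common total mass.
\end{proof}

For Theorem \ref{stability}, we examine the atoms in order of increasing depth, as is done for finitely many atoms in \cite{struyf,koshevoy,laketaAtomic}.
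We also use the drop of the depth just beyond an atom, which appears in \cite{laketaPartial}.
The additional ingredient is a centerpoint of the excess of $\nu$ over $\mu$.
It shows that one atom can amplify an existing discrepancy by a factor of at most $d+2$.

\begin{lemma}
    \label{oneAtom}
    Let $\mu,\nu$ be Borel probability measures on $\R^d$, let $\mu-\nu=\lambda^+-\lambda^-$ be the Jordan decomposition, and let $\epsilon=\|D_\mu-D_\nu\|_\infty$.
    Suppose $E\subseteq\R^d$ is finite and $p\in E$ minimizes $D_\mu$ on $E$.
    Then,
    \[
        \lambda^+(\{p\})\leq(d+1)\lambda^+(\R^d\setminus E)+(d+2)\epsilon.
    \]
\end{lemma}
\begin{proof}
    Let $m=\lambda^+(\{p\})$.
    We can assume $m>2\epsilon$.
    Fix $\eta>0$ with $m>2(\epsilon+\eta)$.
    Note, $\mu(\{p\})\geq m$, $\lambda^-(\{p\})=0$, and $\lambda^-\leq\nu$.

    Let $H$ be the halfspace from Lemma \ref{genericHalfspace}, and let $C$ be its interior.
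    Since $\nu(H)\geq D_\nu(p)\geq\mu(H)-\epsilon-\eta$,
    \begin{equation}
        \lambda^-(C)=\lambda^-(H)\geq\lambda^+(H)-\epsilon-\eta\geq m-\epsilon-\eta>0.
        \label{excess}
    \end{equation}
    Let $z$ be the point given by Lemma \ref{centerpoint} for the restriction of $\lambda^-$ to $C$.
    The complement of $C$ is a closed halfspace which is null for this restriction, so $z\in C$.
    Therefore,
    \[
        D_\mu(z)\leq\mu(C)\leq D_\mu(p)+\eta-m.
    \]
    Choose a closed halfspace $H'$ containing $z$ with $\nu(H')\leq D_\nu(z)+\eta$.
    Every $q\in H'$ satisfies
    \[
        D_\mu(q)\leq\nu(H')+\epsilon\leq D_\mu(z)+2\epsilon+\eta\leq D_\mu(p)-m+2(\epsilon+\eta)<D_\mu(p).
    \]
    By the choice of $p$, $H'\cap E=\emptyset$.
    Further, $\nu(H')\leq D_\mu(z)+\epsilon+\eta\leq\mu(H')+\epsilon+\eta$.
    It follows that
    \[
        \frac{\lambda^-(C)}{d+1}\leq\lambda^-(H')\leq\lambda^+(H')+\epsilon+\eta\leq\lambda^+(\R^d\setminus E)+\epsilon+\eta.
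    \]
    Combine this with \eqref{excess}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
    With the notation of Lemma \ref{oneAtom}, let $F(E)=\lambda^+(\R^d\setminus E)+2\epsilon$ for finite sets $E$.
    If $E\neq\emptyset$, the lemma gives $p\in E$ such that
    \[
        F(E\setminus\{p\})\leq(d+2)\lambda^+(\R^d\setminus E)+(d+4)\epsilon\leq(d+2)F(E).
    \]
    Suppose $|E|\leq n$, and remove its points one at a time.
    Since $\lambda^+\leq\mu$,
    \[
        \TV(\mu,\nu)=\lambda^+(\R^d)\leq F(\emptyset)\leq(d+2)^n\big(\mu(\R^d\setminus E)+2\epsilon\big).
    \]
    Taking the infimum over $E$ proves the inequality.
    The last statement is the case $\epsilon=0$.
\end{proof}

Together, the two theorems determine the order of growth of the condition number in the finite reconstruction problem.

\begin{corollary}
    Let $d\geq2$, and let $\Lambda_d(n)$ be the supremum of
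    \[
        \frac{\TV(\mu,\nu)}{\|D_\mu-D_\nu\|_\infty}
    \]
    over distinct probability measures $\mu,\nu$ on $\R^d$, each supported on at most $n$ points.
    There is $c>0$, depending only on $d$, such that for all $n\geq1$,
    \[
        c\,2^{n/10}\leq\Lambda_d(n)\leq2(d+2)^n.
    \]
\end{corollary}
\begin{proof}
    The upper bound is Theorem \ref{stability} with $\tau_n(\mu)=0$.
    By \eqref{depth}, $\|D_\mu-D_\nu\|_\infty\leq\TV(\mu,\nu)$ always holds.
    Thus, $\Lambda_d(n)\geq1$, and it suffices to prove the lower bound for large $n$.
    In each of the measures $\mu_0,\mu_1$ from Theorem \ref{nonUniqueness}, move all mass outside the $n$ heaviest atoms to one of those atoms.
    This changes each measure by $O(2^{-n/10})$ in total variation.
    The resulting depths therefore differ by $O(2^{-n/10})$, while the total variation distance between the resulting measures tends to $\TV(\mu_0,\mu_1)>0$.
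\end{proof}

\begin{corollary}
    Let $\mu$ be drawn from a Dirichlet process on $\R^d$ with any base distribution and concentration parameter $0<\theta<1/\ln(d+2)$.
    Almost surely, no other probability measure has the same depth as $\mu$.
\end{corollary}
\begin{proof}
    By the stick-breaking representation \cite{sethuraman}, $\mu=\sum_k V_k\prod_{i<k}(1-V_i)\,\delta_{z_k}$, where the $V_i$ are independent with law $\mathrm{Beta}(1,\theta)$.
    Hence, $\tau_n(\mu)\leq\prod_{i\leq n}(1-V_i)$.
    Each $-\ln(1-V_i)$ has mean $1/\theta>\ln(d+2)$.
    By the strong law of large numbers, $(d+2)^n\tau_n(\mu)\to0$ almost surely, and Theorem \ref{stability} applies.
\end{proof}

\begin{remark}
    For $d\geq 2$, the infimum of the numbers $B$ such that $\tau_n(\mu)=O(B^{-n})$ guarantees uniqueness lies in $[2^{1/10},d+2]$.
    We do not determine its exact value.
    Also, the supports in Theorem \ref{nonUniqueness} have finitely many accumulation points, so the theorem does not address unbounded supports with none.
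\end{remark}

\end{document}
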